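# The Price of Easy Questions for Tracking Time-Varying Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract:** A robot that learns from pairwise comparisons should stay aligned with its user, and it should avoid comparisons that the user cannot answer reliably. These goals conflict, because near-ties are the informative questions. We determine the optimal trade-off for logistic preferences and queries from the unit ball. It is governed by one number $g$, an explicit function of the dimension $d$, the sharpness of the user, the required accuracy and the allowed recovery time. Learning a preference costs $\Theta(d/g)$ wrong answers, with universal constants. For sharp users this exceeds the Fisher-information bound by an unbounded factor. Checking that a preference has not changed costs only $\Theta(1/g)\,e^{-\Theta(g)}$. One polynomial-time algorithm attains both rates without knowing the number of changes, even if the user changes in reaction to the robot.

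**Keywords:** time-varying preference learning; easy questions; logistic bandit; minimax lower bound

## 1. Introduction

In preference-based learning, a robot infers a reward function by showing two trajectories and asking which is better [1]. The learned reward should be accurate, and the questions should be easy. Bıyık et al. [2] made the second goal explicit and measured it by counting wrong answers. Kim et al. [3] pursued both goals for users whose preferences change. Their discounted preference bandit (DPB) favors comparisons with a large reward gap. Their user study tests two hypotheses: that DPB adapts quickly, and that its questions are easy.

The cumulative regret of [3] has a direct meaning. It is built from the probability that the user names the better trajectory, so it counts avoidable wrong answers. It can be small for a robot that knows little about the user, since one lopsided comparison can be repeated forever. This leaves open the question behind the two hypotheses: *how many wrong answers must a robot provoke in order to stay aligned with a changing user?*

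We answer this question. Let the preference vector lie in $\mathbb R^d$, have norm of order $S$, and change $B$ times in $T$ rounds. Require the estimate to be within angle $\varepsilon$ whenever $N$ rounds have passed since the last change. Put

$$\sigma=\frac{S\varepsilon}{\sqrt d},\qquad L=\min\{d,\ln N\},\qquad g=\sigma\min\{\sigma,\sqrt L\}.\tag{1}$$

Up to universal constants and an additive constant per change, the optimal regret is

$$(B+1)\,\frac dg\;+\;\frac TN\cdot\frac{e^{-\Theta(g)}}{g}.\tag{2}$$

The first term is the cost of learning. It shows that easy questions can replace hard ones, but that the saving grows only as $\sqrt{\ln N}$. The second term is the cost of watching for changes. It is smaller than the cost of periodic relearning by a factor of order $d\,e^{\Theta(g)}$. Both are attained by asking questions whose answer the robot predicts with a reward gap of order $g$, and acting only when the prediction fails.

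## 2. Related Work

### 2.1. Active Preference-Based Learning

Bıyık et al. [2] show experimentally that maximizing information gain reduces wrong answers, but they do not bound their number. The theory of active learning for halfspaces and linear utilities counts queries [4–6]. That count has a different order: it remains at least of order $d\ln(1/\varepsilon)$ as $S\to\infty$, whereas $d/g\to0$. We know of no earlier matching bounds on wrong answers for sharp users, even stationary ones.

### 2.2. Bandits for Preference-Based Learning

Kim et al. [3] state a regret bound of $\tilde O(B\sqrt{dT})$, which hides a factor exponential in $S$. We do not rely on it, since the step from their (A15) to (A16) omits a term $dT\ln(1/\gamma)$. Regret without an accuracy requirement is studied in [7] for logistic bandits and in [8] for an unknown number of changes. For multi-armed bandits, not knowing the number of reactive changes has a polynomial price [9].

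The closest results are the trade-offs between regret and inference in multi-armed bandits, due to Simchi-Levi and Wang [10] and, for nonstationary arms, Sahu and Wells [11]. The basic law in that line of work is that cost scales as the inverse square of the error. Our learning cost follows this law for $\sigma\le\sqrt L$ and departs from it beyond that point.

### 2.3. Techniques

Our algorithm uses label averaging [12], localization in stages [4], and a block construction of nets due to Figiel and Johnson [13]. Extracting information from rare outcomes is familiar from capacity per unit cost [14]. Saving observations during change detection is studied in [15].

The learning lower bound starts from the integration by parts behind the van Trees inequality [16]. It then bounds the score one observation at a time, as is done in privacy lower bounds [17]. The new step shows that the posterior mean places the reward gaps of the contributing queries within $O(g)$ of a tie. A related square root of a logarithm occurs in the isoperimetry of polytopes with few facets [18].

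## 3. Problem Statement

### 3.1. Preliminaries

As in [3], rewards are linear in trajectory features, and a query $X$ is the difference of two feature vectors. The query set is the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. Let $\mu(z)=(1+e^{-z})^{-1}$ and $\dot\mu(z)=\mu(z)\mu(-z)$. Then

$$\tfrac12\mu(-|z|)\le\dot\mu(z)\le\mu(-|z|)\le e^{-|z|}.$$

The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

### 3.2. Problem Formulation

In round $t$, the user first fixes $\theta_t$ with $S\le\|\theta_t\|\le2S$, where $S\ge1$ is known. The robot then asks a query $X_t$ or stays silent. A query has margin $z_t=X_t^\top\theta_t$. Its answer is $Y_t=+1$ with probability $\mu(z_t)$, and $Y_t=-1$ otherwise. Finally, the robot reports a nonzero estimate $\hat\theta_t$.

The user is *oblivious* if $(\theta_t)$ is fixed in advance, and *reactive* if $\theta_t$ may depend on earlier rounds. A *change* is a round with $\theta_t\ne\theta_{t-1}$. Summing over the rounds in which a query is asked, define

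$$\mathcal W_T=\mathbb E\sum_t\mu(-|z_t|),\qquad \mathcal R_T=\mathbb E\sum_t r_t,\qquad r_t=\mu(\|\theta_t\|)-\mu(|z_t|).\tag{3}$$

Thus $\mathcal W_T$ is the expected number of wrong answers, with an exact tie counted as one half. The quantity $\mathcal R_T$ is the expected regret of [3, Eq. (6)], and $\mathcal R_T\le\mathcal W_T$. We bound $\mathcal W_T$ from above and $\mathcal R_T$ from below, so the results characterize both. The protocol of [3] has no silent rounds, and Theorem 2(c) addresses that case.

## 4. Methods

Algorithm 1 tests its estimate once per window and relearns only after an alarm. It uses universal constants $C_1$ (large), $\eta$ (small) and $g_0$ (large), chosen in that order.

We append two zero coordinates to $\theta_t$ and work in $\mathbb R^{k+1}$, where $k=d+1$. Deleting these coordinates from a query preserves its margin. Deleting them from an estimate does not increase an acute angle with $\theta_t$. For a unit vector $w$, a *probe* with offset $m\in[0,1]$ and unit direction $\zeta\perp w$ is the query

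$$X=\tfrac12(mw+\zeta).\tag{4}$$

A *fresh* direction is drawn uniformly and independently of the past. If $w$ is accurate, the robot expects the answer $+1$.

**Algorithm 1** Tracking with easy questions

**Require:** $d,S,\varepsilon,N$

1. Choose any unit vector $w$.
2. **For** each window of $\lfloor N/2\rfloor$ rounds:
   1. Run Test on $w$.
   2. If it raises an alarm, replace $w$ by the output of Learn.
   3. Stay silent for the rest of the window.
   4. In the last round of the window, make $w$ the reported estimate.

### 4.1. Learning from Unexpected Answers

The routine Refine$(w,\rho,\delta)$ sets

$$\sigma_\rho=\frac{S\rho}{\sqrt k},\quad \tau=\frac{\min\{\sigma_\rho,\sqrt L\}}{64},\quad m=\frac{\tau\rho}{\sqrt k},\quad M=\Big\lceil\frac{C_1k}{\tau^2\delta}\Big\rceil,\quad n=\Big\lceil\frac{C_1Me^{8\tau^2}}{\delta}\Big\rceil.$$

It asks fresh probes until it has $M$ negative answers. With $\bar\zeta$ the mean of the corresponding $M$ directions, it returns

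$$\cos(\rho/4)\,w-\sin(\rho/4)\,\bar\zeta/\|\bar\zeta\|.$$

If $n$ probes do not suffice, or if $\bar\zeta=0$, it stops and returns $w$.

The routine Learn first asks $\lceil C_1(k+k^2/S^2)\rceil$ independent uniform unit queries, and takes $w$ to be the direction of $\sum Y_tX_t$. Let $\rho_j=(8/7)^j\eta\varepsilon$, and let $J$ be the first index with $\rho_J\ge1/5$. For $j=J,\dots,1$, it replaces $w$ by Refine$(w,\rho_j,1/(400j^2))$.

### 4.2. Checking for Changes

A *trial* asks probes with offset $m=\tau\varepsilon/\sqrt k$ and either fires or does not. There are three regimes.

- **I. $g\le g_0$.** Set $\tau=1/12$. Draw $\lceil C_1\rceil$ fresh directions and ask each probe $\lceil C_1(1+\sigma^{-2})\rceil$ times. Fire if some probe has a majority of negative answers.
- **II. $g>g_0$ and $\sigma\le10^4\sqrt L$.** Set $\tau=\min\{\sigma,\sqrt L\}/300$. Ask up to $\lceil C_1e^{18\tau^2}\rceil$ fresh probes. Stop and fire at the first negative answer.
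- **III. $g>g_0$ and $\sigma>10^4\sqrt L$.** Set $\tau=\sqrt L/300$. Ask the probes whose directions lie in a stored set $\Xi$. Stop and fire at the first negative answer.

The set $\Xi$ is drawn once for each new $w$. Split $w^\perp$ into $\lceil k/l\rceil$ orthogonal blocks of dimension at most $l=\lceil L/8\rceil$. Take a maximal $1$-separated subset of the unit sphere of each block. Apply one uniformly random orthogonal map of $w^\perp$ to the union.

To define Test, put

$$\lambda=6\max\{1,g/g_0\},\qquad H=1+\frac d{\max\{1,g\}},\qquad h=1+\Big\lfloor\frac{2\ln H}\lambda\Big\rfloor.$$

Test repeats trials, and stops without an alarm as soon as the non-firing trials outnumber the firing ones by three. If this does not happen within $2h+1$ trials, it raises an alarm.

## 5. Theoretical Analysis

**Assumption 1.** *For a small universal constant $c_0$ and a large universal constant $C_0$,*

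$$N\ge3,\qquad \varepsilon\le c_0/\sqrt L,\qquad N\ge C_0\big(d/\sigma^2+d^2\ln^6(1/\varepsilon)\big).$$

The requirement $N\gtrsim d/\sigma^2$ is necessary for learning to be possible, by Step 3 of Appendix A.2. The other conditions are technical. There is no upper limit on $S$.

**Definition 1.** *An algorithm is an $(\varepsilon,N)$-tracker if, for every oblivious user and every $t\ge N$ with $\theta_{t-N+1}=\dots=\theta_t$,*

$$\mathbb P\big(\angle(\hat\theta_t,\theta_t)\le\varepsilon\big)\ge0.9.$$

These are the rounds covered by the confidence bound of [3], with $N$ in place of their $N(\gamma)$. The angle condition gives cosine similarity at least $\cos\varepsilon$. We first determine the cost of learning a single preference.

**Theorem 1.** *Let Assumption 1 hold, and let the user be stationary.*

*(a) Learn asks at most $N/8$ queries, reaches angle at most $\eta\varepsilon\le\varepsilon$ with probability at least $0.99$, and has $\mathcal W_N\le Cd/g$.*

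*(b) Suppose that an algorithm asks at most $N$ queries and, for every $\theta$, reaches angle at most $\varepsilon$ with probability at least $0.9$. Then $\mathcal R_N\ge cd/g$ for some $\theta$.*

In the original parameters, the optimal number of wrong answers is

$$\Theta\left(\frac{d^2}{S^2\varepsilon^2}+\frac{d^{3/2}}{S\varepsilon\sqrt{\min\{d,\ln N\}}}\right).\tag{5}$$

Fisher information gives only the first term. For example, if $S\varepsilon=d$ and $N$ is polynomial in $d$, the first term is constant while the true order is $\sqrt{d/\ln d}$. The proof is in Appendix A.

**Theorem 2.** *Let Assumption 1 hold, and let $T\ge(B+1)N$.*

*(a) Algorithm 1, which uses neither $B$ nor $T$, is an $(\varepsilon,N)$-tracker. Against every reactive user with at most $B$ changes in expectation,*

$$\mathcal R_T\le\mathcal W_T\le C\left[(B+1)\Big(1+\frac dg\Big)+\frac TN\cdot\frac{e^{-cg}}g\right].\tag{6}$$

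*(b) For every $(\varepsilon,N)$-tracker, some oblivious user with at most $B$ changes gives*

$$\mathcal R_T\ge c\left[(B+1)\frac dg+\frac TN\cdot\frac{e^{-Cg}}g\right].\tag{7}$$

*The second term alone is a lower bound for every stationary user with $\|\theta\|=S$.*

*(c) If $S\ge2\ln T$, then (6) is also attained by a tracker that asks a query in every round.*

The proof is in Appendix B. The theorem has a threshold at $g\asymp\ln(T/N)$. If $g\ge C\ln(2T/N)$, the robot pays only for the changes that occur. If $g\le c\ln(T/N)$, every tracker has regret at least $c\sqrt{T/N}$ even for a user who never changes.

The terms in $B$ and $T$ are added rather than multiplied, so the restriction to fewer than $\sqrt T$ changes in [3] does not arise. The lower bounds on $\mathcal W_T$ also hold for every smaller query set, including finite trajectory libraries.

## 6. Conclusions

We determined how many wrong answers are needed to keep a robot aligned with a changing user. The cost of learning is settled up to a universal factor. The cost of tracking is settled up to universal factors, the constant in the exponent, and an additive constant per change. Relearning becomes cheaper only polynomially in $g$, whereas checking becomes cheaper exponentially.

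The upper bounds need a query set that contains a ball, and the constants have not been tuned for practice. We do not obtain matching bounds for arbitrary finite libraries, for gradual drift, or for compulsory queries when $S<2\ln T$.

## Appendix A. Proof of Theorem 1

### A.1. Upper Bound

Write $\theta=\beta(\cos\alpha\,w+\sin\alpha\,v)$, where $\beta=\|\theta\|$, $\alpha\in[0,\pi]$, and $v\perp w$ is a unit vector. For a fresh direction, $Z=\zeta^\top v$ has density $f(y)\propto(1-y^2)^{(k-3)/2}$ on $[-1,1]$. This density is even and log-concave, and $f(0)\asymp\sqrt k$. We use the standard estimates

$$\mathbb P(Z\ge y)\le e^{-ky^2/2}\quad(y\ge0),\qquad \mathbb P(Z\ge y)\ge ce^{-2ky^2}\quad(0\le y\le\tfrac14).\tag{A1}$$

The second follows by integrating $f(x)\ge c\sqrt k\,e^{-kx^2}$, valid for $|x|\le1/2$, over $[y,y+1/(4\sqrt k)]$.

The margin of a probe is $z=aZ+\bar z$, with $a=\frac\beta2\sin\alpha$ and $\bar z=\frac\beta2m\cos\alpha$. When $a>0$, put $b=\bar z/a=m\cot\alpha$. Define

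$$p_-=\mathbb E\mu(-z),\qquad p_{\rm w}=\mathbb E\mu(-|z|),\qquad G=\mathbb E[-Z\mu(-z)].$$

The first two are the probabilities of a negative answer and of a wrong answer. Always $p_{\rm w}\le p_-$.

**Lemma A1.** *If $0\le b\le\min\{1/4,a/k\}$, then $G\ge bp_-/27$.*

**Proof.** Since $((1-y^2)f)'=-(k-1)yf$, integration by parts gives

$$G=\frac a{k-1}\,\mathbb E[(1-Z^2)\dot\mu(z)].$$

For $1/2<|y|\le1$, replacing $y$ by $y/2$ decreases neither $f(y)$ nor $\mu(-a|y+b|)$. Hence the event $|Z|\le1/2$ contributes at least one third of $p_{\rm w}$. It follows that $G\ge ap_{\rm w}/(8k)\ge bp_{\rm w}/8$.

By symmetry, we also have

$$G=\mathbb E\big[Z\mathbf 1_{Z>0}\big(\mu(a(Z-b))-\mu(-a(Z+b))\big)\big].$$

The integrand is nonnegative, and it is at least $b/5$ when $a(Z-b)\ge1$. Thus $G\ge b\,\mathbb P(z\le-1)/5$. Finally, $p_-\le\mathbb P(z\le-1)+ep_{\rm w}$, so $bp_-\le(5+8e)G\le27G$. □

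**Lemma A2.** *Let $\rho\le1/4$ and $g_\rho=\sigma_\rho\min\{\sigma_\rho,\sqrt L\}$.*

*(i) If $\theta$ is fixed and $\alpha\le\rho$, Refine returns a vector within angle $7\rho/8$ of $\theta$ with probability at least $1-\delta$.*

*(ii) For every $w$ and every reactive user, and from any intermediate state, Refine produces at most $Ck/(g_\rho\delta^2)$ further wrong answers in expectation.*

**Proof.** (i) The vector moves by angle at most $\rho/4$, so we may assume $\alpha\in[\rho/2,\rho]$. Then

$$\frac{\tau}{2\sqrt k}\le b\le\frac{2\tau}{\sqrt k},\qquad a\ge\frac{\sigma_\rho\sqrt k}5,$$

so Lemma A1 applies. Also $p_-\ge\frac12\mathbb P(Z\le-b)\ge ce^{-8\tau^2}$.

Consider an infinite sequence of fresh probes. By Markov's inequality, collecting $M$ negative answers takes more than $n$ probes with probability at most $\delta/2$. The corresponding directions are independent unit vectors with mean $-\nu v$, where $\nu=G/p_-\ge\tau/(54\sqrt k)$. Therefore

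$$\mathbb P(\|\bar\zeta+\nu v\|>\nu/3)\le\frac9{M\nu^2}\le\frac\delta2.$$

Outside these two events, $-\bar\zeta$ is within angle $1/2$ of $v$. The new angle is then at most $(\alpha-\rho/4)+\rho/8\le7\rho/8$.

(ii) The expected sum of $p_-$ over the remaining probes is at most $M$. If $\sigma_\rho\le70\sqrt L$, then $M\le Ck/(g_\rho\delta)$, and $p_{\rm w}\le p_-$ finishes the proof.

Suppose that $\sigma_\rho>70\sqrt L$. Then $M\le Ck/(L\delta)$ and $n\le Cke^{L/512}/\delta^2$. So it suffices to prove, for every $\alpha$, that

$$p_{\rm w}\le\frac C{g_\rho}\big(Lp_-+e^{-L/512}\big).\tag{A2}$$

Put $b_0=\frac14\sqrt{L/k}$, so that $m/b_0=\rho/16$.

*Case $|\tan\alpha|\ge\rho/16$.* Here $|b|\le b_0$ and $a\ge\sigma_\rho\sqrt k/34\ge2\sqrt{kL}$. On $[-2b_0,2b_0]$ we have $|(\ln f)'|\le\sqrt{kL}$. Log-concavity gives $f(-b+y)\le f(b)e^{\sqrt{kL}|y|}$ for all $y$, and hence $p_{\rm w}\le4f(b)/a$. Integrating $f$ over an interval of length $1/(4\sqrt{kL})$ to the left of $-|b|$ gives $p_-\ge cf(b)/\sqrt{kL}$. Thus $p_{\rm w}\le C\sqrt L\,p_-/\sigma_\rho=CLp_-/g_\rho$.

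*Case $|\tan\alpha|<\rho/16$.* Here $|\bar z|\ge Sm/3=g_\rho/192$, and $|b|>b_0$ if $a>0$. Splitting at $|Z|=|b|/2$ gives

$$p_{\rm w}\le e^{-|\bar z|/2}+\frac{2|b|f(|b|/2)}{|\bar z|}\le\frac{4e^{-|\bar z|/4}+8\,\mathbb P(Z\ge|b|/4)}{|\bar z|}\le\frac{Ce^{-L/512}}{g_\rho}.$$

The second term is absent if $a=0$. The last step uses (A1) and $g_\rho>70L$. This proves (A2). □

**Proof of Theorem 1(a).** In the first stage, $\mathbb E[YX]=\nu_0\theta/\beta$. If $Z'$ is one coordinate of a uniform unit vector, then

$$\nu_0=\mathbb E[Z'\tanh(\beta Z'/2)]\ge c\min\{k^{-1/2},S/k\}.$$

By Chebyshev's inequality, this stage reaches angle $1/5$ with probability at least $0.995$. We have $\rho_J\le1/4$ and $\sum_j1/(400j^2)<0.005$. Lemma A2(i) now gives the accuracy claim.

Whatever $\theta_t$ is, a query of the first stage is answered wrongly with probability at most $C\min\{1,\sqrt k/S\}$. The stage therefore costs at most $C(k^{3/2}/S+k^2/S^2)$. This is at most $Cd/g$, because $\varepsilon\sqrt L\le1$. Since $g_{\rho_j}\ge c(8/7)^jg$, the other stages cost at most

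$$C\,\frac dg\sum_jj^4(7/8)^j\le C\,\frac dg.$$

This cost bound holds for every reactive user and from any intermediate state.

Stage $j$ asks at most $Cj^4k(\sigma_{\rho_j}^{-2}+N^{1/512})$ queries. Including the first stage, the total is at most $C(d/\sigma^2+dN^{1/512}\ln^5(1/\varepsilon))$. By Assumption 1, this is at most $N/8$. □

### A.2. Lower Bound

Let $X^\perp$ be the component of $X$ orthogonal to $\theta$. Call a query *polar* if $|z|\ge\|\theta\|-1$.

**Lemma A3.** *A query with regret $r$ satisfies $\dot\mu(z)\|X^\perp\|^2\le4r$. If it is polar, then $\dot\mu(z)\|X^\perp\|^2\le4r/S$. Otherwise $\dot\mu(z)\le2r$.*

**Proof.** Put $u=\|\theta\|-|z|$. Since $|(\ln\dot\mu)'|\le1$,

$$r=\int_{|z|}^{\|\theta\|}\dot\mu\ \ge\ \dot\mu(z)(1-e^{-u})\ \ge\ \tfrac12\dot\mu(z)\min\{1,u\}.$$

Also $\|X^\perp\|^2\le1-z^2/\|\theta\|^2\le\min\{1,2u/S\}$. All three claims follow. □

We use three classical facts about a log-concave probability density $F$ with mean $\bar\theta$.

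- **(F1)** Its marginals are log-concave [19].
- **(F2)** If $-\ln F(\theta)-\|\theta\|^2/(2s^2)$ is convex and $\|x\|\le1$, then $\mathbb P_F(|x^\top(\theta-\bar\theta)|\ge y)\le2e^{-y^2/(2s^2)}$. This is the variance inequality of [19] applied to the exponential tilts of $F$.
- **(F3)** If $\psi$ is a seminorm and $\mathbb P_F(\psi\le y)\ge2/3$, then $\mathbb E_F\psi^2\le Cy^2$. This follows from Borell's lemma [20].

**Proof of Theorem 1(b).**

*Step 1: the prior.* Let $s$ be a constant multiple of $\sigma$, fixed in Step 2. Draw $\theta=\frac32Se_1+y$, where the coordinates of $y$ are independent with density $s^{-1}\cos^2(\pi y_i/(2s))$ on $[-s,s]$. For small $c_0$ we have $\|y\|\le S/2$, so $\theta$ is admissible. The prior density $F_0$ satisfies the hypothesis of (F2), and $\mathbb E\|\nabla\ln F_0\|^2=\pi^2d/s^2$. Let $R$ be the regret averaged over this prior. We show that $R\ge cd/g$.

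Condition on the transcript, including the randomness of the algorithm. The posterior is

$$F(\theta)\propto F_0(\theta)\prod_t\mu(\ell_t),\qquad \ell_t=Y_tX_t^\top\theta.$$

It also satisfies the hypothesis of (F2). Let $\bar\theta$ be its mean, and define

$$\bar\ell_t=Y_tX_t^\top\bar\theta,\qquad \chi(\theta)=\frac{\bar\theta^\top\theta}{\|\theta\|^2},\qquad \phi(\theta)=\bar\theta-\chi(\theta)\theta.$$

Then $\phi(\theta)\perp\theta$, and $1/3\le\chi\le2$ on the support.

Let $\mathcal E$ be the event that the posterior probability of $\angle(\hat\theta,\theta)\le\varepsilon$ is at least $2/3$. By Markov's inequality, $\mathbb P(\mathcal E)\ge0.7$. Let $\psi$ be the distance to the line $\mathbb R\hat\theta$. On $\mathcal E$, fact (F3) gives $\mathbb E_F\psi^2\le CS^2\varepsilon^2$. The triangle inequality for sines of angles gives $\|\phi(\theta)\|\le2\psi(\theta)+2\psi(\bar\theta)$, and $\psi(\bar\theta)\le\mathbb E_F\psi$. Hence, for a universal $C_2$ that does not depend on $s$,

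$$\mathbb E[\mathbf 1_{\mathcal E}\|\phi\|^2]\le C_2^2\,d\sigma^2.\tag{A3}$$

*Step 2: integration by parts.* We have $\operatorname{div}\phi=-(d-1)\chi$, and $F$ vanishes on the boundary of its support. Therefore

$$\mathbb E_F[\phi^\top\nabla\ln F]=(d-1)\,\mathbb E_F\chi\ge d/6.$$

Multiply by $\mathbf 1_{\mathcal E}$ and average. Set $s=60\pi C_2\sigma$. By (A3) and the Cauchy–Schwarz inequality, the term $\nabla\ln F_0$ contributes at most $d/60$. We obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tY_t\,\mu(-\ell_t)\,X_t^\top\phi\Big]\ge\frac d{10}.\tag{A4}$$

*Step 3: the quadratic bound.* Given $\theta$, the variables $Y_t\mu(-\ell_t)$ are martingale differences with conditional variances $\dot\mu(z_t)$. Since $\phi\perp\theta$, we may replace $X_t$ by $X_t^\perp$ in (A4). Cauchy–Schwarz, (A3) and Lemma A3 bound its left side by $2C_2\sigma\sqrt{dR}$. Thus $R\ge cd/\sigma^2$, which settles the case $\sigma\le\sqrt L$.

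From now on, let $\sigma>\sqrt L$, so that $g=\sigma\sqrt L\ge L$. The same argument bounds the contribution of the polar queries to (A4) by $2C_2\sigma\sqrt{dR/S}$. If this is at least $d/40$, then $R\ge cdS/\sigma^2\ge cd/g$, because $S\ge\sigma$ and $g\ge\sigma$. We may therefore assume that

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\text{ not polar}}\mu(-\ell_t)(\bar\ell_t-\chi\ell_t)\Big]\ge\frac{3d}{40}.\tag{A5}$$

The conditional mean of $\mu(-\ell_t)$ is $2\dot\mu(z_t)$, so Lemma A3 also gives

$$\mathbb E\sum_{t\text{ not polar}}\mu(-\ell_t)\le4R.\tag{A6}$$

If $L=d$, then $|\bar\ell_t-\chi\ell_t|\le\|\phi\|\le\|\bar\theta-\theta\|\le2s\sqrt d\le Cg$. In that case (A5) and (A6) finish the proof.

*Step 4: queries far from a tie contribute little.* Let $L=\ln N$, and put $A=C_3g$ for a large constant $C_3$. We claim that

$$\bar\ell_t>A\quad\Longrightarrow\quad\bar\ell_t\,\mathbb E_F\,\mu(-\ell_t)\le\frac1{100N}.\tag{A7}$$

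Drop the index $t$, and let $p$ be the posterior density of $\ell$. By (F1), $p$ is log-concave. So is $p/\mu$, since it is proportional to a marginal of the posterior with this one factor removed.

By (F2), the mass outside $[3\bar\ell/4,5\bar\ell/4]$ is at most $\xi=2e^{-\bar\ell^2/(32s^2)}$, and $\xi<1/3$ for large $C_3$. Thus $p\le4\xi/\bar\ell$ at some point of $[\bar\ell/2,3\bar\ell/4]$, and $p$ is larger at some point further right. Hence $p$ is nondecreasing and at most $4\xi/\bar\ell$ on $(-\infty,\bar\ell/2]$.

For $y\le0$ with $p(y)>0$, concavity of $\ln(p/\mu)$ gives, with left derivatives,

$$(\ln p)'(y)\ge(\ln p)'(\bar\ell/2)+\mu(-y)-\mu(-\bar\ell/2)\ge\tfrac14.$$

So $\mathbb P_F(\ell\le0)\le4p(0)$. Splitting the integral at $0$ and $\bar\ell/2$ yields

$$\bar\ell\,\mathbb E_F\,\mu(-\ell)\le20\xi+\bar\ell e^{-\bar\ell/2}.$$

Since $\bar\ell>C_3\sigma\sqrt{\ln N}\ge C_3\ln N$, this proves (A7) for large $C_3$.

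To conclude, use the pointwise inequality

$$\mu(-\ell_t)(\bar\ell_t-\chi\ell_t)\le3A\,\mu(-\ell_t)+\bar\ell_t\,\mu(-\ell_t)\mathbf 1_{\bar\ell_t>A}+2(-\ell_t-A)_+.$$

All terms on the right are nonnegative. The last has conditional mean $2(|z_t|-A)_+\,\mu(-|z_t|)\le2e^{-A}\le1/(100N)$. Now (A5)–(A7) give $3d/40\le12AR+1/50$, so $R\ge cd/g$. □

## Appendix B. Proof of Theorem 2

### B.1. Upper Bound

Put $\Gamma=1+d/g$, $\kappa=\max\{1,1/g\}$ and $\omega=\kappa e^{-\lambda/4}$. Then

$$\Gamma\le\kappa H\le2\Gamma,\qquad \omega\le Ce^{-cg}/g.$$

The *state* of the algorithm is $w$, together with $\Xi$ in regime III. For a fixed state and a fixed $\theta$, trials are independent and fire with some probability $p$. Call the state *calm* for $\theta$ if $4p\le e^{-\lambda}$.

**Lemma B1.**

*(i) If $\alpha>\varepsilon$, then $p\ge0.9$.*

*(ii) If $\alpha\le\eta\varepsilon$, the state is calm with probability at least $0.99$ over $\Xi$.*

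*(iii) For fixed $\theta$, a trial costs at most $C\kappa(p+e^{-\lambda/4})$ wrong answers in expectation. For any user and from any intermediate point, it costs at most $C\kappa$.*

**Proof.** Recall that $z=\frac\beta2(m\cos\alpha+Z\sin\alpha)$, and note that $Sm\ge\tau\sigma/2$. For $\alpha\in[\varepsilon,\pi]$ we have $\cos\alpha-3\sin\alpha/\varepsilon\le-1$. Hence

$$\alpha>\varepsilon,\ \ Z\le-\frac{3\tau}{\sqrt k}\quad\Longrightarrow\quad z\le-\frac{\tau\sigma}4,\tag{B1}$$

$$\alpha\le\eta\varepsilon,\ \ Z\ge-\frac{\tau}{4\eta\sqrt k}\quad\Longrightarrow\quad z\ge\frac{\tau\sigma}8.\tag{B2}$$

By (A1), a uniform direction meets the condition on $Z$ in (B1) with probability at least $ce^{-18\tau^2}$. It violates the condition on $Z$ in (B2) with probability at most $e^{-\tau^2/(32\eta^2)}$.

*Regime I.* Under (B1) or (B2), the answers have bias at least $c\min\{1,\sigma\}$. By Hoeffding's inequality, the majority fails to have the sign of $z$ with probability at most $e^{-cC_1}$. For large $C_1$, this gives (i). If $\alpha\le\eta\varepsilon$, then

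$$p\le\lceil C_1\rceil\big(e^{-cC_1}+e^{-\tau^2/(32\eta^2)}\big)\le e^{-6}/4$$

for large $C_1$ and small $\eta$. This gives (ii).

*Regime II.* If $\alpha>\varepsilon$, each answer is negative with probability at least $ce^{-18\tau^2}$, which gives (i). We have $\tau\sigma=g/300$ and $cg\le18\tau^2\le g/5000$. If $\alpha\le\eta\varepsilon$ and $\eta$ is small, then

$$p\le Ce^{18\tau^2}\big(e^{-g/2400}+e^{-\tau^2/(32\eta^2)}\big)\le Ce^{-cg}.$$

*Regime III.* Every unit $v\perp w$ has a projection of length at least $\sqrt{l/(2k)}$ on some block. Every unit vector of that block has inner product at least $1/2$ with a point of its net. Therefore

$$\min_{\zeta\in\Xi}\zeta^\top v\le-\tfrac18\sqrt{L/k}\le-3\tau/\sqrt k.$$

If $\alpha>\varepsilon$, then (B1) gives $p\ge\mu(g_0/1200)\ge0.9$, for every realization of $\Xi$.

A volume comparison bounds the size of each net by $3^l$. Since $\ln k\le L$, we get $|\Xi|\le3ke^{L/7}\le3e^{2L}$. For small $\eta$, a union bound shows that all directions in $\Xi$ meet the condition on $Z$ in (B2) with probability at least $0.99$. If they do and $\alpha\le\eta\varepsilon$, then $p\le3e^{2L-g/2400}\le3e^{-g/4800}$.

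In regimes II and III, the bound $p\le Ce^{-cg}$ implies $4p\le e^{-6g/g_0}$ once $g_0$ is large. This completes (ii).

For (iii), a trial in regime I has at most $C\kappa$ queries, and $\lambda=6$ there. In the other regimes, $\mu(-|z|)\le\mu(-z)$ bounds the cost by the expected number of negative answers. This number equals $p$ for fixed $\theta$, and it never exceeds one. □

**Lemma B2.** *For a fixed state and a fixed $\theta$, let $q$ be the probability that Test raises an alarm. If $\alpha>\varepsilon$, then $q\ge0.99$. If the state is calm, then $q\le\omega/\Gamma$. In all cases, Test costs at most $C(\omega+\Gamma q)$.*

**Proof.** The number of firing trials minus the number of non-firing trials is a random walk. If $p\ge0.9$, it ever reaches $-3$ with probability at most $9^{-3}$.

An alarm needs at least $h$ firing trials, and it is certain if the first $h$ trials fire. Hence

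$$p^h\le q\le\binom{2h+1}hp^h\le(4p)^h.$$

In a calm state, $q\le e^{-\lambda h}\le e^{-\lambda/2}/H\le\omega/\Gamma$.

If $p\le e^{-\lambda/4}$, then $p<1/4$, and the expected number of trials is at most $6$. By Wald's identity and Lemma B1(iii), the cost is at most $C\omega$. If $p>e^{-\lambda/4}$, then $p\le qp^{1-h}\le q\sqrt H$. Since $2h+1\le C\sqrt H$, the cost is at most $C\kappa Hq\le C\Gamma q$. □

**Proof of Theorem 2(a).** Test runs at most $C\ln(1+d)$ trials, each with at most $C(\sigma^{-2}+dN^{1/7})$ queries. By Assumption 1 it asks at most $N/8$ queries, so Test and Learn fit into one window.

*Tracking.* Suppose that $\theta$ is constant in the $N$ rounds ending at $t$. These rounds contain the last window completed by time $t$. Condition on the state at the start of that window. If $\alpha\le\varepsilon$, an error requires Learn to fail. If $\alpha>\varepsilon$, it requires Learn to fail or Test to raise no alarm. The error probability is at most $0.02$.

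*Cost.* There are $I\le4T/N$ windows. Extend the user's parameter as a constant after round $T$. Let $\vartheta_i$ be the parameter in the first round of window $i$. Couple this window with a *frozen* run, which starts from the same state and keeps the parameter at $\vartheta_i$. The two runs agree until the first change.

Let $q_i$ be the conditional alarm probability of the frozen run. Let $\mathcal C_i$ be the event that the initial state is calm for $\vartheta_i$. Let $\mathcal D_i$ be the event that a change occurs between the second round of window $i$ and the first round of window $i+1$, inclusive. Then $\sum_i\mathbb P(\mathcal D_i)\le B$.

By Lemma B2 and the cost bound for Learn, the frozen run costs at most $C(\omega+\Gamma q_i)$. After a change, the rest of the window costs at most $C\kappa(2h+1)+Cd/g\le C\Gamma$ in conditional expectation. Therefore

$$\mathcal W_T\le C\Big(I\omega+\Gamma B+\Gamma\sum_i\mathbb Eq_i\Big).\tag{B3}$$

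In a frozen run, a calm state is lost only through an alarm. After an alarm, the new state is calm with probability at least $0.98$, by Theorem 1(a) and Lemma B1(ii). Hence

$$\mathbb P(\mathcal C_{i+1})\ge\mathbb P(\mathcal C_i)-\frac\omega\Gamma+0.98\,\mathbb E[q_i\mathbf 1_{\mathcal C_i^c}]-\mathbb P(\mathcal D_i).$$

Sum over $i$, and use $q_i\le\omega/\Gamma$ on $\mathcal C_i$. This gives $\sum_i\mathbb Eq_i\le C(1+B+I\omega/\Gamma)$. Substituting into (B3) proves (6). □

### B.2. Lower Bound

**Proof of Theorem 2(b).** It suffices to prove each term of (7) separately.

*The first term.* Take $B+1$ consecutive segments of $N$ rounds, with parameters drawn independently from $F_0$. Keep the last parameter until round $T$. In each segment, the earlier history is independent of the current parameter and can be treated as internal randomness. Appendix A.2 then bounds the average regret of each segment from below by $cd/g$. Some realization of the parameters therefore gives $\mathcal R_T\ge c(B+1)d/g$.

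*The second term.* Fix a stationary $\theta$ with $\|\theta\|=S$, and a block of $N$ consecutive rounds. Let $R$ be the expected regret in this block. Draw $\Delta$ uniformly from the sphere of radius $3S\varepsilon$ in $\theta^\perp$. The parameter $\theta+\Delta$ is admissible, and its angle with $\theta$ exceeds $2\varepsilon$.

Put $\Delta_t=X_t^\top\Delta$ and $A=C_4\sigma\sqrt L$. Consider three joint laws of $\Delta$ and the history up to the end of the block:

- Under $\mathbb P_0$, the parameter is always $\theta$.
- Under $\mathbb P_1$, it becomes $\theta+\Delta$ at the start of the block.
- Under $\mathbb P_2$, answers in the block follow $\theta+\Delta$ when $|\Delta_t|\le A$. All other answers follow $\theta$.

Under $\mathbb P_0$, the history is independent of $\Delta$. Given the history, $\Delta_t$ is distributed as $\|X_t^\perp\|U$, where $|U|\le3\sigma\sqrt d$ and $\mathbb Ee^{yU}\le e^{9\sigma^2y^2}$ for all real $y$. For large $C_4$, all $|\Delta_t|$ in the block are thus at most $A$ with probability at least $0.9$. This uses the bound on $|U|$ if $L=d$, and a union bound if $L=\ln N$.

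Let $E$ be the event that all these $|\Delta_t|$ are at most $A$ and that the final estimate is within angle $\varepsilon$ of $\theta$. By Definition 1,

$$\mathbb P_0(E)\ge0.8,\qquad \mathbb P_2(E)=\mathbb P_1(E)\le0.1.$$

Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_2)\ge0.98$.

The divergence between answers with margins $z$ and $z+y$ is

$$\int_0^y(y-x)\,\dot\mu(z+x)\,dx\le\tfrac12\dot\mu(z)\,y^2e^{|y|}.$$

The chain rule and Lemma A3 now give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_2)\le2R\;\mathbb E\big[U^2e^{\min\{|U|,A\}}\big]\le CR\,\sigma^2e^{Cg}.$$

For the last step, use Cauchy–Schwarz and the moment bound on $U$ if $\sigma\le\sqrt L$, and use $A=C_4g$ otherwise. Since $\sigma^2\le\max\{g,g^2\}\le ge^g$, we conclude that $R\ge ce^{-Cg}/g$. Summing over $\lfloor T/N\rfloor$ disjoint blocks completes the proof. □

### B.3. Compulsory Queries

**Proof of Theorem 2(c).** Fill the silent rounds with a separate process that does not affect the reported estimate. It repeats the following loop: run Learn, then ask its output as a query until the first negative answer. Each loop costs at most $Cd/g+1\le C\Gamma$ in conditional expectation.

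Every completed loop has at least one of three properties:

- It contains a change.
- Its run of Learn fails although no change occurs. This has conditional probability at most $0.01$.
- It ends with a negative answer to a query of margin at least $S/2$. This has probability at most $e^{-S/2}\le1/T$ per round.

If $K$ loops are started, then $\mathbb EK\le1+B+0.01\,\mathbb EK+1$. The added cost is therefore at most $C(B+1)\Gamma$, and (6) still holds. □
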